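# Convergence from every initial velocity on Lie groups: a lower bound and a sliding mode controller that attains it on $\mathcal S^3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking theorems on Lie groups sometimes assert convergence from every initial velocity, provided the initial configuration avoids a small set. This paper bounds that set from below. The setting is an undisturbed, fully actuated system on a connected $n$-dimensional Lie group, under time-invariant, locally bounded state feedback with Filippov solutions. The set must have interior points if the group is not simply connected, and dimension at least $n-1$ if the group is not contractible. On $SO(3)$, therefore, no such feedback succeeds for almost all attitudes and all angular velocities. On the unit quaternions $\mathcal S^3$ one does. We construct a smooth reaching law, of superquadratic growth in the velocity, that approaches a sliding subgroup globally exponentially and excludes only a compact singular surface of initial quaternions. For groups whose maximal compact subgroup is locally a product of copies of $SO(3)$ and a torus, the excluded set can have measure zero exactly when the group is simply connected.

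*Key words:* Geometric control; Lie groups; Region of attraction; Sliding subgroups.

## 1 Introduction

A sliding mode design (Utkin 1977) splits a tracking problem in two. A reaching law brings the state to a sliding surface, and the motion on that surface removes the remaining error. For a fully actuated system in Euclidean space both stages can be global, so the initial position and the initial velocity are arbitrary.

On a Lie group $G$ with Lie algebra $\mathfrak g$, the sliding stage usually fails from some configurations. One would like to exclude only a thin set of configurations and leave the velocity free. Espindola & Tang (2023, Section 4.2) state their tracking theorem in this form, with convergence on $(G\setminus\mathcal O_u)\times\mathfrak g$ for a finite set $\mathcal O_u$. In their application to $SO(3)$, the excluded attitudes are the half turns. Such a statement is much stronger than almost global stability, because a null set of states can project onto all of $G$. It also does not follow from the two stages, because the configuration moves during reaching.

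This paper asks how nearly a statement of that form can be true when the feedback may be redesigned. The answer separates the two standard descriptions of attitude. On $SO(3)$ an open set of attitudes must be excluded. On $\mathcal S^3$ it suffices to exclude a surface, and no set of lower dimension suffices.

### 1.1 Related work

Almost global stabilization of mechanical systems goes back to Koditschek (1989). Bhat & Bernstein (2000) showed that continuous feedback cannot be global on a compact configuration manifold, and Mayhew & Teel (2011) treated basins of differential inclusions. Jongeneel & Moulay (2023) survey these obstructions. They guarantee that some state fails to converge, which is compatible with all failing states lying over one configuration.

The closest earlier work we know is by Lee, Leok & McClamroch (2011). They computed the stable manifolds of the saddles of proportional-derivative controllers. Their computations show a projection that covers the two-sphere, and another that nearly covers $SO(3)$. These are numerical observations about particular controllers. We know of no earlier bound on the size of the projection that holds for all feedbacks, and of no smooth controller on a compact group for which it is proved to be null.

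Sliding subgroups were introduced on $SO(3)$ by Gómez Cortés, Castaños & Dávila (2019) and on general Lie groups by Espindola & Tang (2023). Regions of the same product form are stated for systems with symmetry in Espindola & Tang (2025). Castaños (2025) develops sliding motions on manifolds, and Kvalheim (2026) studies when the graph of a vector field can be stabilized in a second-order system.

Our construction uses two classical ingredients: the cross-cap singularity of Whitney (1944), and the invariant-graph equation for cascades that is familiar from forwarding (Sepulchre, Janković & Kokotović 1997).

### 1.2 Contributions

All results concern time-invariant, locally bounded state feedback without disturbances, on a connected group of dimension $n$.

1. We prove that the set of excluded configurations has interior points unless $G$ is simply connected, and dimension at least $n-1$ unless $G$ is contractible. Discontinuous feedback is allowed, with Filippov solutions.
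2. We attain the bound on $\mathcal S^3$, using a sliding subgroup in the class of Espindola & Tang (2023) and a new smooth, globally exponential reaching law. The excluded surface can be placed in any neighborhood of the undesired equilibrium. The growth exponent of the feedback can be any number above two, and such confinement is impossible with an exponent below two.
3. We find the least dimension of the excluded set whenever the maximal compact subgroup is locally a product of copies of $SO(3)$ and a torus. This covers the rigid-body groups, their products and their covers.

Attainment on the remaining simply connected groups, such as $SU(3)$, is not settled here.

### 1.3 Organization

Section 2 fixes the class of feedbacks and defines the excluded set. Section 3 proves the lower bound, and Section 4 constructs the reaching law. Section 5 applies both to attitude tracking on $SO(3)$ and $\mathcal S^3$, and then to larger groups. Section 6 concludes. One calculation is deferred to Appendix A.

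## 2 Closed-loop mechanical systems on Lie groups

Let $G$ be a connected Lie group of dimension $n\ge1$ with identity $e$. Left translation identifies $TG$ with $G\times\mathfrak g$, and a state is written $h=(g,\nu)$. With inertia tensor $\mathbb I$ and control $f_u\in\mathfrak g$, the motion obeys

$$
\dot g=g\cdot\nu,\qquad \dot\nu=\mathbb I^\sharp\big(\mathrm{ad}^*_\nu\mathbb I^\flat(\nu)\big)+f_u. \tag{1}
$$

A *feedback* is a measurable map $f_u:TG\to\mathfrak g$ that is bounded on compact sets. Solutions are understood in the sense of Filippov (1988), so they solve

$$
\dot g=g\cdot\nu,\qquad \dot\nu\in\mathcal A(g,\nu), \tag{2}
$$

where $\mathcal A$ is upper semicontinuous with nonempty compact convex values. By full actuation, every smooth second-order equation on $G$ arises from a smooth feedback.

**Definition 2.1 (Excluded set).** The *basin* $\mathcal B$ consists of the states from which every maximal solution exists for all $t\ge0$ and tends to $h_0=(e,0)$. The feedback is *stabilizing* if $h_0$ is Lyapunov stable and interior to $\mathcal B$. Put $\mathcal N=TG\setminus\mathcal B$. The *excluded set* is

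$$
\mathcal O=\{g\in G\mid (g,\nu)\in\mathcal N\text{ for some }\nu\in\mathfrak g\}.
$$

Thus $\mathcal O$ is the smallest set for which $(G\setminus\mathcal O)\times\mathfrak g\subset\mathcal B$. A tracking controller must handle the constant reference $e$, so lower bounds on $\mathcal O$ apply to tracking as well.

The sliding variable and sliding subgroup of Espindola & Tang (2023) are

$$
s=\nu+\lambda\nu_u(g),\qquad H=\{s=0\},\qquad\lambda>0. \tag{3}
$$

Here $\nu_u:G\to\mathfrak g$ is a *kinematic control law*. It satisfies $\nu_u(e)=0$ and $\nu_u(g^{-1})=-\nu_u(g)$. In addition, a Morse error function decreases along $\dot g=-g\cdot\nu_u(g)$, strictly away from the zeros of $\nu_u$ and exponentially near $e$.

We use two groups of standard facts.

**(F) Approximation of solutions** (Aubin & Cellina 1984, Chapters 1–2; Filippov 1988, §§7–8). There are locally Lipschitz maps $a_j:TG\to\mathfrak g$ whose graphs lie within $1/j$ of the graph of $\mathcal A$. Replacing $\mathcal A$ by $a_j$ in (2) gives the $j$th *approximation*. Suppose that $h_j\to h$ and that every maximal solution of (2) from $h$ exists on $[0,T]$. For each $j$, take a maximal solution from $h_j$, either of (2) or of the $j$th approximation. Then these solutions exist on $[0,T]$ for large $j$, and a subsequence converges uniformly to a solution of (2) from $h$. The same holds in reversed time.

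**(D) Dimension** (Hurewicz & Wallman 1941). We write $\dim$ for covering dimension. On separable metric spaces it is monotone, subadditive under products, and at most the Hausdorff dimension. A countable union of closed sets of dimension at most $m$ has dimension at most $m$. A compact metric space has dimension at most $m$ exactly when it has finite open covers of arbitrarily small mesh with no point in more than $m+1$ members. A subset of an $n$-manifold has dimension $n$ exactly when it has interior points.

## 3 Dimension of the Excluded Set

We first compare the failing states with their configurations. The topology of $G$ then gives the lower bound.

### 3.1 Failing states and their configurations

The first two assertions below are known in substance (Bhat & Bernstein 2000; Mayhew & Teel 2011). We include a proof in the form needed.

**Lemma 1 (Properties of the basin).** *For a stabilizing feedback:*

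*(i) $\mathcal B$ is open;*

*(ii) every compact subset of $\mathcal B$ is contractible in $TG$;*

*(iii) a solution that is in $\mathcal N$ at some time is in $\mathcal N$ at all earlier times.*

**Proof.** Choose a contractible open neighborhood $\mathcal V$ of $h_0$. Choose an open neighborhood $\mathcal V'\subset\mathcal B$ of $h_0$ from which all solutions stay in $\mathcal V$.

Let $\mathcal K\subset\mathcal B$ be compact. There is $T$ such that every solution from $\mathcal K$ visits $\mathcal V'$ during $[0,T]$. Otherwise (F) and a diagonal argument would give a solution from $\mathcal K$ that avoids $\mathcal V'$ forever.

For (i), take $\mathcal K=\{h\}$. If points of $\mathcal N$ converged to $h$, their failing solutions would avoid $\mathcal V'$. So would a limit of these solutions on $[0,T]$, a contradiction.

For (ii), all solutions from $\mathcal K$ lie in $\mathcal V$ at time $T$. By (F), so do those of the $j$th approximation for large $j$. Its flow is continuous and deforms $\mathcal K$ into the contractible set $\mathcal V$.

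For (iii), concatenate the given solution with a failing one. ∎

A velocity is nearly determined by two configurations at nearby times. For a failing state, both configurations can be taken in $\mathcal O$. This gives the next estimate.

**Lemma 2 (Dimension of the failing states).** *For a stabilizing feedback with $\mathcal N\neq\emptyset$,*

$$
\dim\mathcal N\le2\dim\mathcal O. \tag{4}
$$

**Proof.** Put $m=\dim\mathcal O$. Since $\mathcal N$ is closed, (D) reduces the claim to compact sets $\mathcal K\subset\mathcal N$ lying over one chart of $G$. Write states in that chart as $(x,v)$, with $v=\dot x$.

By local boundedness, there are $t_0,C>0$ such that all backward solutions from $\mathcal K$ exist on $[-t_0,0]$, remain over the chart, and satisfy $|\ddot x|\le C$. Let $Q$ be the set of configurations they visit on that interval. It is compact by (F) and lies in $\mathcal O$ by Lemma 1(iii). Hence $\dim(Q\times Q)\le2m$.

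Fix $t\in(0,t_0]$. Cover $Q\times Q$ by finitely many open subsets of $\mathbb R^{2n}$ of diameter less than $t^2$, with no point of $\mathbb R^{2n}$ in more than $2m+1$ of them. Such sets are obtained by shrinking a cover given by (D) to a closed cover and enlarging its members slightly.

Let $x_j(-t;x,v)$ be the configuration at time $-t$ under the $j$th approximation. For large $j$, the map

$$
\Pi_j(x,v)=\big(x,\;x_j(-t;x,v)\big)
$$

is defined and continuous on $\mathcal K$. Solutions of (2) satisfy $|x(-t)-x+tv|\le Ct^2/2$. By (F), for large $j$ the set $\Pi_j(\mathcal K)$ therefore lies in the union of the cover, and

$$
|x_j(-t;x,v)-x+tv|\le Ct^2\quad\text{on }\mathcal K.
$$

Pull the cover back by $\Pi_j$. No point of $\mathcal K$ lies in more than $2m+1$ of the resulting open sets. Two states in the same set satisfy $|x-x'|\le t^2$ and $|v-v'|\le(2+2C)t$. Since $t$ is arbitrarily small, $\dim\mathcal K\le2m$. ∎

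### 3.2 The lower bound

**Theorem 3 (Lower bound).** *For every stabilizing feedback on $G$ and every $k\ge1$ with $H_k(G;\mathbb Z)\ne0$,*

$$
\dim\mathcal O\ge n-\lfloor k/2\rfloor. \tag{5}
$$

*In particular:*

*(i) if $G$ is not simply connected, then $\mathcal O$ has interior points;*

*(ii) if $G$ is not contractible, then $\dim\mathcal O\ge n-1$.*

**Proof.** We begin with a standard duality argument. By Lemma 1(ii), the map $H_k(\mathcal B)\to H_k(TG)$ is zero. Hence $H_k(TG)\cong H_k(G)$ injects into $H_k(TG,\mathcal B)$.

The set $\mathcal N$ is closed in the orientable $2n$-manifold $TG$. Alexander duality (Spanier 1966, Section 6.9) gives

$$
H_k(TG,\mathcal B)\cong\check H_c^{2n-k}(\mathcal N),
$$

where the right side is Čech cohomology with compact supports. That cohomology vanishes in degrees above $\dim\mathcal N$. Therefore $\dim\mathcal N\ge2n-k$, and Lemma 2 gives (5).

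The fundamental group of $G$ is abelian, so it equals $H_1(G;\mathbb Z)$. Taking $k=1$ and using (D) proves (i).

For (ii), we may now assume that $G$ is simply connected. It is diffeomorphic to the product of a maximal compact subgroup and a Euclidean space. That subgroup is nontrivial and simply connected, hence semisimple, and so has nonzero third Betti number (see Samelson 1952 for these facts). Take $k=3$. ∎

**Remark 4 (Scope of the bound).** A finite excluded set is impossible on every noncontractible group. The region stated by Espindola & Tang (2023) therefore cannot be obtained on such a group by any locally bounded law. This does not contradict almost global stability in the usual sense, where only a null subset of $TG$ is discarded.

Theorem 3 does not cover time-varying or hybrid laws. Nor does it cover laws that are unbounded at bounded velocity, such as their logarithmic controller on $\mathcal S^3$.

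Two further restrictions guide the construction.

**Proposition 5 (Singularity and growth).** *Let $G$ be compact and let the feedback be stabilizing.*

*(i) If a smooth function $\varphi:G\to\mathbb R$ vanishes on $\mathcal O$, then $\mathrm d\varphi$ vanishes at some point of $\mathcal O$.*

*(ii) If $|f_u(g,\nu)|=o(|\nu|^2)$ uniformly in $g$, then the closure of $\mathcal O$ contains a half-infinite unit-speed geodesic of the kinetic energy metric.*

**Proof.** The set $\mathcal N$ meets the graph of every continuous map $G\to\mathfrak g$. Otherwise Lemma 1(ii) would make the closed manifold $G$ contractible.

For (i), choose $(g,\nu)\in\mathcal N$ with $g\cdot\nu=\operatorname{grad}\varphi(g)$. The function $\varphi$ vanishes along a backward solution from this state. Differentiation gives $|\operatorname{grad}\varphi(g)|^2=0$.

For (ii), use the norm defined by $\mathbb I$ and choose $(g_j,\nu_j)\in\mathcal N$ with $|\nu_j|\to\infty$. Parametrize a backward solution from each by $\tau=-|\nu_j|t$. The rescaled velocity $\mu=-\nu/|\nu_j|$ starts with unit norm. While $|\mu|\le2$, it satisfies

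$$
\frac{d\mu}{d\tau}=\mathbb I^\sharp\big(\mathrm{ad}^*_\mu\mathbb I^\flat(\mu)\big)+o(1).
$$

The unperturbed equation preserves $|\mu|$. By Gronwall's inequality, a subsequence of these curves converges on bounded intervals of $[0,\infty)$ to a unit-speed geodesic. All the curves lie in $\mathcal O$. ∎

## 4 A Reaching Law Built on a Cross-Cap

On $\mathcal S^3$, the failing states must form a set of dimension at least three that includes every velocity. We want their configurations to lie on a small surface, to which all those velocities must then be tangent. Proposition 5 suggests a singular surface and strong braking. This section carries out the construction in $\mathbb R^3$.

### 4.1 Motions on the cross-cap

Consider Whitney's cross-cap and a vector field depending on a parameter $\delta>0$:

$$
F(x,y)=\big(x,\;xy,\;\tfrac12y^2\big),\qquad
X_0(p)=\big(3\delta p_1,\;5\delta p_2-p_1^2,\;4\delta p_3-p_2\big).
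$$

We have $F_x=(1,y,0)$ and $F_y=(0,x,y)$. Substitution gives

$$
X_0(F)=3\delta x\,F_x+(2\delta y-x)F_y. \tag{6}
$$

For $\xi=(x,y,u)\in\mathbb R^3$, define

$$
\Phi(\xi)=uF_x+F_y=(u,\;x+uy,\;y).
$$

Although $\Phi(\xi)$ is always tangent to the surface at $F(x,y)$, the map $\Phi$ is a diffeomorphism of $\mathbb R^3$. Its inverse is $u=\Phi_1$, $y=\Phi_3$, $x=\Phi_2-\Phi_1\Phi_3$.

Introduce the vector fields

$$
\begin{aligned}
Y(\xi)&=\big(3\delta x+u,\;\;2\delta y-x+1,\;\;2(1-x)+y-u\big),\\
U(\xi)&=(u,\;1,\;0),\\
E(\xi)&=(x-uy,\;y,\;u).
\end{aligned} \tag{7}
$$

The last satisfies $D\Phi\,E=\Phi$. For any scalar function $\rho(t)$, consider

$$
\dot\xi=Y(\xi)+(\rho(t)-1)U(\xi). \tag{8}
$$

Its first two equations are $\dot x=3\delta x+\rho u$ and $\dot y=2\delta y-x+\rho$. By (6), the point $p=F(x,y)$ satisfies

$$
\dot p=X_0(p)+\rho(t)\Phi(\xi). \tag{9}
$$

Up to a constant, the term $\rho\Phi$ will be the sliding variable. We will let $\rho$ become unbounded in backward time, so that $\rho\Phi$ takes every value exactly once while $\xi$ stays bounded.

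Lemma 12 in Appendix A provides $\delta>0$ and a solid ellipsoid $\mathcal D=\{L\le2\}$ such that the affine field $Y$ has a Hurwitz matrix and

$$
YL<0,\qquad EL>0\qquad\text{on }\partial\mathcal D. \tag{10}
$$

Here $YL$ and $EL$ are directional derivatives. These choices are fixed from now on.

### 4.2 Reaching law

**Theorem 6 (Reaching law).** *Let $\lambda>0$ and $\alpha>2$. There exist a polynomial vector field $X$ and a smooth vector field $Z$ on $\mathbb R^3$, a smooth map $\psi:\mathbb R^3\to\mathbb R^3$, and a closed disc $\Delta\subset\mathbb R^2$ with the following properties.*

*(i) $X$ is complete, and all its trajectories tend to $p_*=\psi(0)$ in backward time. The eigenvalues of $DX(p_*)$ are $3\lambda/2$, $2\lambda$ and $5\lambda/2$.*

*(ii) $Z(0)=0$ and $DZ(0)$ is Hurwitz. For some $C,k>0$, we have $|Z(\sigma)|\le C(1+|\sigma|)^\alpha$, and every solution of $\dot\sigma=Z(\sigma)$ satisfies $|\sigma(t)|\le Ce^{-kt}|\sigma(0)|$ for $t\ge0$.*

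*(iii) $\psi(\mathbb R^3)\subset F(\Delta)$, and*

$$
D\psi(\sigma)Z(\sigma)=X(\psi(\sigma))+\sigma\qquad\text{for all }\sigma. \tag{11}
$$

**Proof.** It suffices to treat $\lambda=2\delta$. The general case follows by putting $\kappa=\lambda/(2\delta)$ and replacing $X$, $Z(\sigma)$ and $\psi(\sigma)$ by $\kappa X$, $\kappa^2Z(\sigma/\kappa)$ and $\psi(\sigma/\kappa)$.

*Step 1: the speed profile.* Let $\gamma=1/(\alpha-1)\in(0,1)$. Define a smooth function on $(-\infty,1)$ by

$$
\beta(r)=0\quad(r\le0),\qquad \beta(r)=e^{-1/r}(1-r)^{-\gamma}\quad(0<r<1).
$$

On $(0,1)$,

$$
\frac{\beta'}{\beta}=\frac1{r^2}+\frac\gamma{1-r}\ge\gamma(1+\beta).
$$

Also $\beta'\le C(1+\beta)^\alpha$. Indeed, $\beta'$ is bounded for $r\le1/2$, and $(1-r)^{-1}\le(e^2\beta)^{1/\gamma}$ for $r\ge1/2$.

For $\epsilon>0$, put $\rho(t)=1+\beta(-t/\epsilon)$ on $(-\epsilon,\infty)$. This function is nonincreasing, equals $1$ for $t\ge0$, and tends to infinity as $t\downarrow-\epsilon$. Moreover,

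$$
\frac{\dot\rho}{\rho}\le-\frac\gamma\epsilon(\rho-1),\qquad
\int_{-\epsilon}^0\rho\,dt\le\epsilon\Big(1+\frac1{1-\gamma}\Big). \tag{12}
$$

*Step 2: choice of $\epsilon$.* Let $\Xi_t$ be the solution map of (8) from time $0$ to time $t$. It is an invertible affine map. By the integral bound in (12) and Gronwall's inequality, $\Xi_t$ tends to the identity as $\epsilon\to0$, uniformly for $t\in(-\epsilon,0]$.

Put $L_t=L\circ\Xi_t^{-1}$. By (10), $E$ does not vanish on $\partial\mathcal D$, so neither does $\Phi=D\Phi\,E$. Hence there are $c_1,c_2>0$, independent of all sufficiently small $\epsilon$, such that

$$
YL_t\le-c_1,\qquad EL_t\ge c_1,\qquad |UL_t|\le c_2,\qquad c_1\le|\Phi|\le c_2 \tag{13}
$$

on $\Xi_t(\partial\mathcal D)$ for every $t\in(-\epsilon,0]$. Fix such an $\epsilon$ with $\epsilon\le\gamma c_1/c_2$.

*Step 3: the maps $S$ and $P$.* Let $\phi_t$ be the flow of $Y$. By (10) and the Hurwitz property, its equilibrium $\xi_*$ is interior to $\mathcal D$. Every other trajectory crosses $\partial\mathcal D$ exactly once, transversally.

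The open ellipsoid $\mathcal D_\epsilon=\phi_{-\epsilon}(\operatorname{int}\mathcal D)$ is forward invariant. The map $(t,\omega)\mapsto\phi_t(\omega)$ is a diffeomorphism from $(-\epsilon,\infty)\times\partial\mathcal D$ onto $\mathcal D_\epsilon\setminus\{\xi_*\}$. Writing $F(\xi)$ for $F(x,y)$, define

$$
S(\phi_t\omega)=\rho(t)\Phi(\Xi_t\omega),\qquad P(\phi_t\omega)=F(\Xi_t\omega).
$$

For $t\ge0$ we have $\Xi_t=\phi_t$. Thus $S=\Phi$ and $P=F$ on $\mathcal D\setminus\{\xi_*\}$, and both maps extend smoothly to $\mathcal D_\epsilon$.

The points $\Xi_t\omega$ form a bounded set, so $P(\mathcal D_\epsilon)\subset F(\Delta)$ for some closed disc $\Delta$. By (9),

$$
DP\,Y=X_0(P)+S\qquad\text{on }\mathcal D_\epsilon. \tag{14}
$$

*Step 4: $S$ is a diffeomorphism onto $\mathbb R^3$.* In the interior of $\mathcal D$, the map $S=\Phi$ is a local diffeomorphism. For $t\in(-\epsilon,0]$, use the coordinates $(t,\omega)$. Then

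$$
\partial_\omega S=\rho\,D\Phi\,D\Xi_t,\qquad
\partial_tS=\rho\,D\Phi\Big(\frac{\dot\rho}\rho E+Y+(\rho-1)U\Big), \tag{15}
$$

with the fields and $D\Phi$ evaluated at $\Xi_t\omega$.

The map $D\Xi_t$ sends $T_\omega\partial\mathcal D$ onto $\ker\mathrm dL_t$. By (12) and (13), the vector in parentheses is transverse to that plane:

$$
\frac{\dot\rho}\rho EL_t+YL_t+(\rho-1)UL_t
\le-c_1+(\rho-1)\Big(c_2-\frac{\gamma c_1}\epsilon\Big)<0.
$$

Hence $S$ is a local diffeomorphism everywhere.

It is also proper. The compact sets $\phi_t(\mathcal D)$, $t\in(-\epsilon,0]$, exhaust $\mathcal D_\epsilon$, and $|S|\ge c_1\rho(t)$ outside $\phi_t(\mathcal D)$. A proper local diffeomorphism between connected manifolds is a covering. Since $\mathbb R^3$ is simply connected, $S$ is a diffeomorphism.

*Step 5: definition of $X$, $Z$ and $\psi$.* Put $S_*=\Phi(\xi_*)$ and use $\sigma=S-S_*$ as a global coordinate on $\mathcal D_\epsilon$. Let $Z$ and $\psi$ be $Y$ and $P$ expressed in this coordinate, and let $X=X_0+S_*$. Then (14) is (11), which proves (iii).

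Setting $\sigma=0$ in (11) gives $X(p_*)=0$. The system $\dot p=X(p)$ is triangular. Its successive equations are linear in $p_1,p_2,p_3$, with positive coefficients $3\delta,5\delta,4\delta$. Solving them in order proves completeness and backward convergence to $p_*$. This proves (i).

*Step 6: decay and growth.* The matrix $DZ(0)$ is similar to the Hurwitz matrix of $Y$. On the forward invariant set $\mathcal D$, the map $\Phi$ is bi-Lipschitz, so the exponential estimate holds there.

Outside $\mathcal D$, the quantity $|\sigma|$ has a positive lower bound. A trajectory starting there enters $\mathcal D$ within time $\epsilon$. Until it does, (13) and the monotonicity of $\rho$ show that $|S|$ is at most $c_2/c_1$ times its initial value. Hence $|\sigma|$ is at most a fixed multiple of its initial value during that interval, and the exponential estimate is global.

Finally, $Z$ is bounded over $\mathcal D$. Outside $\mathcal D$, equation (15) gives

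$$
|Z|\le C(|\dot\rho|+\rho^2)\le C'\rho^\alpha,\qquad \rho\le|S|/c_1.
$$

This completes (ii). ∎

**Remark 7 (Scalar gains).** Consider a smooth cascade with linearization $\dot p=\Lambda p+\sigma$, $\dot\sigma=A\sigma$ at an undesired equilibrium, where $A$ and $-\Lambda$ are Hurwitz. Its stable subspace is $p=T\sigma$, with $TA-\Lambda T=I$. If either $A$ or $\Lambda$ is scalar, then $T$ is invertible, and the projection of the stable manifold contains an open set. The reaching law of Espindola & Tang (2023) has $A=-k_sI$. A null excluded set thus requires nonscalar gains in both stages of such a cascade.

## 5 Attitude Tracking from Every Initial Velocity

The rigid body with inertia $\mathbb J$ obeys

$$
\dot\Omega=\mathbb J^{-1}\big((\mathbb J\Omega)\times\Omega\big)+\tau_u.
$$

For a twice continuously differentiable reference, use the error $R_e=R_r^TR$ or $q_e=q_r^{-1}\otimes q$. The velocity error is $\Omega_e=\Omega-\zeta$, where $\zeta=R_e^T\Omega_r$. The control

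$$
\tau_u=-\mathbb J^{-1}\big((\mathbb J\Omega)\times\Omega\big)+\dot\zeta+a \tag{16}
$$

gives $\dot\Omega_e=a$. When $a$ depends only on the error, the error dynamics is the same for all references. We drop the subscript $e$ below.

### 5.1 Attitude tracking on $SO(3)$

By Theorem 3(i), every stabilizing feedback on $SO(3)$ excludes an open set of attitudes. This cannot be improved to a fixed positive lower bound on volume.

Let $\theta(R)\in[0,\pi]$ be the rotation angle. Take the kinematic law of Gómez Cortés, Castaños & Dávila (2019), so that $s=\Omega+\frac\lambda2(R-R^T)^\vee$.

**Proposition 8 (Small excluded sets on $SO(3)$).** *Choose $a$ so that $\dot s=-k_s(1+|s|^2)s$, with $k_s>1/2$. This smooth feedback is stabilizing, and*

$$
\mathcal O\subset\{R\mid\theta(R)>\pi-\pi/(2k_s)\}.
$$

**Proof.** While $\theta<\pi$, we have $\dot\theta\le-\lambda\sin\theta+|s|$ almost everywhere. The function $V=\theta+k_s^{-1}\arctan|s|$ therefore satisfies $\dot V\le-\lambda\sin\theta$. This gives stability.

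If $\theta(0)\le\pi-\pi/(2k_s)$, then $\theta(t)\le V(0)<\pi$ for all $t\ge0$, whatever the initial velocity. The function $\sin\theta$ is integrable and uniformly continuous, so $\theta\to0$. Since $s\to0$, also $\Omega\to0$. ∎

### 5.2 Attitude tracking on $\mathcal S^3$

Write $q=(q_0,\vec q)$, $\imath=(1,0)$ and $\overline\Omega=(0,\Omega)$, so that $\dot q=\frac12q\otimes\overline\Omega$. Define

$$
\Omega_u(q)=K\vec q,\qquad K=\operatorname{diag}(3,4,5),\qquad s=\Omega+\lambda K\vec q. \tag{17}
$$

The map $\Omega_u$ vanishes only at $\pm\imath$ and changes sign under inversion. Along any motion,

$$
\dot q_0=\tfrac\lambda2\,\vec q^{\,T}K\vec q-\tfrac12\,\vec q^{\,T}s. \tag{18}
$$

On $s=0$, the Morse function $V=1-q_0$ satisfies $\dot V\le-\frac{3\lambda}2(1+q_0)V$. Thus $\Omega_u$ is a kinematic control law, and $\{s=0\}$ is a sliding subgroup of the form (3).

**Theorem 9 (Tracking controller on $\mathcal S^3$).** *Let $\lambda>0$ and $\alpha>2$, and let $\mathcal U$ be a neighborhood of $-\imath$. There exist a smooth function $a(q,\Omega)$ with $|a|\le C(1+|\Omega|)^\alpha$, and a smooth image $\Sigma\subset\mathcal U$ of a closed two-dimensional disc, such that the controller (16) has the following properties.*

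*(i) There are $C,k>0$ with $|s(t)|\le Ce^{-kt}|s(0)|$ for every initial state.*

*(ii) The error equilibrium $(\imath,0)$ is locally exponentially stable.*

*(iii) The error tends to $(\imath,0)$ from every initial state in $(\mathcal S^3\setminus\Sigma)\times\mathbb R^3$.*

*The excluded set has covering and Hausdorff dimension two, the least possible for a stabilizing feedback on $\mathcal S^3$.*

**Proof.** Take $X,Z,\psi,\Delta$ from Theorem 6.

*Step 1: transfer to the sphere.* The sliding vector field is

$$
W(q)=-\tfrac\lambda2\,q\otimes\overline{K\vec q}.
$$

By (18), all its trajectories in $\mathcal S^3\setminus\{\imath\}$ tend to $-\imath$ in backward time. In the coordinate $\vec q$, its linearization at $-\imath$ is $\frac\lambda2K$. This matrix has the same three distinct eigenvalues as $DX(p_*)$.

Poincaré's linearization theorem (Arnold 1988, Chapter 5) applies to a zero of an analytic vector field with positive eigenvalues. It gives a local analytic conjugacy to the linear part, provided no eigenvalue is a sum of two or more eigenvalues, with repetitions allowed. That condition holds here because $3+3>5$.

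Hence $X$ near $p_*$ is conjugate to $W$ near $-\imath$ by a local diffeomorphism $\chi$. Take its domain to be backward invariant, and extend it using the two flows:

$$
\chi(p)=\phi^W_t\big(\chi(\phi^X_{-t}p)\big)\qquad\text{for large }t.
$$

The result is independent of $t$, and the inverse extends in the same way. We obtain a diffeomorphism $\chi:\mathbb R^3\to\mathcal S^3\setminus\{\imath\}$ with $D\chi\,X=W\circ\chi$. Replacing $\chi$ by $\phi^W_{-T}\circ\chi$ for large $T$ ensures that

$$
\Sigma:=\chi(F(\Delta))\subset\mathcal U.
$$

*Step 2: the controller.* Define an invertible matrix $J(p)$ by

$$
D\chi(p)v=\tfrac12\,\chi(p)\otimes\overline{J(p)v}.
$$

Multiplying $\chi^{-1}$ by a cutoff function gives a smooth map $r:\mathcal S^3\to\mathbb R^3$ that equals $\chi^{-1}$ on $\Sigma$. The matrix $M(q)=J(r(q))$ is smooth and invertible on all of $\mathcal S^3$. Put $\sigma=M(q)^{-1}s$ and

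$$
a=-\lambda K\dot{\vec q}+\dot M\sigma+MZ(\sigma). \tag{19}
$$

The derivatives $\dot{\vec q}$ and $\dot M$ are smooth functions of $(q,\Omega)$, linear in $\Omega$. Thus $a$ is smooth and has the stated growth. In the global coordinates $(q,\sigma)$, the closed loop is

$$
\dot q=W(q)+\tfrac12\,q\otimes\overline{M(q)\sigma},\qquad \dot\sigma=Z(\sigma). \tag{20}
$$

Since $M$ and $M^{-1}$ are bounded, Theorem 6(ii) gives (i). The linearization at $(\imath,0)$ is block triangular, with Hurwitz blocks $-\frac\lambda2K$ and $DZ(0)$. This gives (ii).

*Step 3: the failing states.* Let $(q(t),\sigma(t))$ solve (20). By (i), $|s|$ is integrable. Equation (18) and the boundedness of $q_0$ then show that $|\vec q|^2$ is integrable and that $q_0$ converges. Hence $q(t)$ tends to $\imath$ or to $-\imath$.

Define $\hat q(t)=\chi(\psi(\sigma(t)))\in\Sigma$. By (11) and the definition of $M$ on $\Sigma$,

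$$
\dot{\hat q}=D\chi\,\big(X(\psi(\sigma))+\sigma\big)
=W(\hat q)+\tfrac12\,\hat q\otimes\overline{M(\hat q)\sigma}.
$$

So $\hat q$ and $q$ solve the same time-varying equation, and $\hat q(t)\to-\imath$.

Suppose that $q(t)\to-\imath$ too. For large $t$, let $d$ be the difference of the two curves in the coordinate $\vec q$. The mean value formula gives

$$
\dot d=\big(\tfrac\lambda2K+o(1)\big)d.
$$

Thus $|d|$ is eventually nondecreasing. It also tends to zero, so it is eventually zero. Uniqueness of solutions gives $q(0)=\hat q(0)$.

The failing states are therefore exactly

$$
\mathcal N=\{(q,\sigma)\mid q=\chi(\psi(\sigma))\}.
$$

Hence $\mathcal O\subset\Sigma$, which proves (iii). A smooth image of a disc has Hausdorff dimension at most two, while Theorem 3(ii) gives $\dim\mathcal O\ge2$. ∎

**Remark 10 (The tracking controller).** The surface $\Sigma$ cannot be replaced by a smooth closed embedded surface. Such a surface in $\mathcal S^3$ is a regular level set, which Proposition 5(i) rules out.

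For small $\mathcal U$, the exponent $\alpha$ cannot be taken below two. The squared distance to the center of a small ball is uniformly convex along unit-speed geodesics. The ball therefore contains no half-infinite geodesic, and Proposition 5(ii) applies. The case $\alpha=2$ is not decided here.

The controller treats $q$ and $-q$ differently. It does not descend to $SO(3)$, and it does not prevent unwinding.

### 5.3 Poses and several bodies

**Corollary 11 (Least excluded set).** *Let $G$ be a connected Lie group whose maximal compact subgroup has Lie algebra $\mathfrak{so}(3)^j\oplus\mathbb R^l$, with $j,l\ge0$.*

*(i) If $G$ is contractible, some smooth stabilizing feedback has $\mathcal O=\emptyset$.*

*(ii) If $G$ is simply connected but not contractible, the least value of $\dim\mathcal O$ over stabilizing feedbacks is $n-1$. It is attained by a smooth feedback for which $\mathcal O$ lies in a closed null set.*

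*(iii) If $G$ is not simply connected, $\mathcal O$ has interior points for every stabilizing feedback.*

**Proof.** Theorem 3 gives (iii) and the lower bound in (ii).

If $G$ is simply connected, its maximal compact subgroup is $(\mathcal S^3)^j$. There is then a diffeomorphism from $G$ to $(\mathcal S^3)^j\times\mathbb R^m$ that takes $e$ to $(\imath,\dots,\imath,0)$. Use the closed loop of Theorem 9 on each sphere, and $\ddot z=-\dot z-z$ on $\mathbb R^m$. The diffeomorphism carries this second-order equation to $G$, where it is realized by a smooth feedback.

The basin is the product of the basins. Hence $\mathcal O$ lies in the set where at least one spherical coordinate belongs to $\Sigma$. That set is empty if $j=0$, which is the contractible case. Otherwise it is closed and has Hausdorff dimension at most $n-1$. ∎

The hypothesis holds for all products of $SO(2)$, $SO(3)$, $SE(2)$, $SE(3)$ and Euclidean spaces, and for their covering groups. It also holds for every connected Lie group of dimension at most seven, since the next compact simple Lie algebra has dimension eight. For example, pose control on $SE(3)$ must exclude an open set, whereas on the unit dual quaternions the least dimension is five.

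## 6 Conclusions

Requiring convergence from every initial velocity changes what almost global control can achieve. Under time-invariant, locally bounded feedback with Filippov solutions, an open set of configurations is lost on every connected Lie group that is not simply connected. On $\mathcal S^3$, a smooth sliding mode design reduces the loss to a compact singular surface, whose dimension is optimal, and retains global exponential reaching. Whether dimension $n-1$ is attained on every compact simply connected Lie group remains open, the first case being $SU(3)$.

## A An ellipsoid transverse to two vector fields

**Lemma 12.** *Let $Y$ and $E$ be the fields in (7). There is a positive definite quadratic form $L$ in $\xi-(1,0,0)$ such that, for all sufficiently small $\delta>0$, the matrix of $Y$ is Hurwitz and $YL<0<EL$ on $\{L=2\}$.*

**Proof.** First let $\delta=0$, and put $z=x-1$ and $w=u-y$. The equation $\dot\xi=Y(\xi)$ becomes

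$$
\dot z=y+w,\qquad \dot y=-z,\qquad \dot w=-z-w.
$$

Its characteristic polynomial is $\mu^3+\mu^2+2\mu+1$, which is Hurwitz by Routh's criterion. For $L_0=z^2+y^2+w^2$, direct calculation gives

$$
YL_0=-2w^2,\qquad \tfrac12EL_0=L_0-z(uy-1).
$$

On $\{L_0=2\}$ we have $y^2+w^2=2-z^2$. Since $uy=y^2+wy$,

$$
-\tfrac14(2-z^2)\le uy\le\tfrac32(2-z^2).
$$

If $z\ge0$, then $z(uy-1)\le z(2-\frac32z^2)\le\frac89$. If $-\sqrt2\le z<0$, then $z(uy-1)\le|z|(\frac32-\frac14z^2)\le\sqrt2$. Hence $\frac12EL_0\ge2-\sqrt2>0$ on $\{L_0=2\}$.

Let $L_1$ be a strict quadratic Lyapunov function for the linear system above, and put $L=L_0+\eta L_1$. For every $\eta>0$, we have $YL<0$ on $\{L=2\}$. For small $\eta$, compactness gives $EL>0$ there as well.

Fix such an $\eta$. The field $E$ does not depend on $\delta$. The Hurwitz property and the inequality $YL<0$ on the compact set $\{L=2\}$ persist for small $\delta>0$. ∎
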